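# Exact $t$-ratio Inference for IV

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $tF$ and $VtF$ procedures let the critical value of the IV $t$-ratio depend on the first-stage $F$. They rest on a function, so far constructed numerically, that is meant to deliver the nominal rejection probability exactly at every instrument strength. I prove that this function exists at every level $\alpha\le0.05$, and that one also exists for two-stage least squares with any number of instruments. The setting is the Gaussian weak-instrument model, with any nonsingular covariance for one instrument and homoskedastic errors for several. The critical value depends only on $F$ and the error correlation implied by the null, and a single function of one variable generates it for all correlations. The test is unique within a monotone class. Its confidence set has exact coverage and is bounded whenever the first-stage $F$ is significant.

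## 1 Introduction

Take the linear instrumental variables (IV) model with outcome $Y$, one endogenous regressor $X$ and $k$ instruments $Z$, after partialling out any controls:

$$Y=\beta X+\varepsilon_Y,\qquad X=Z'\pi+\varepsilon_X,\qquad E[Z\varepsilon_Y]=E[Z\varepsilon_X]=0.$$

Applied work summarizes this model by the two-stage least squares (2SLS) $t$-ratio and the first-stage $F$ statistic. For $k=1$, Lee, McCrary, Moreira and Porter (2020, 2022) show how far the usual combination of the two is from a 5 percent test. They propose to compare $t^2$ with a function of $F$, chosen to give exactly the nominal rejection probability under perfect endogeneity. Lee, McCrary, Moreira, Porter and Yap (2023a) also let the critical value depend on the error correlation $\rho$ implied by the null. Their $VtF$ test aims to be exact at all parameter values.

This program raises three questions. 1) Does an exact critical value function exist? 2) Does exactness determine it? 3) Does one exist in over-identified models, the case that Lee et al. (2020) leave for future work?

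Existence cannot be taken for granted. In the Behrens–Fisher problem, Welch (1947) sought an exact critical value for a $t$-ratio as a function of a second statistic, and Linnik (1968) showed that no sufficiently regular one exists. The difficulty in IV is that $F$ is not sufficient for instrument strength. The requirements at different strengths are therefore coupled. Meeting one of them fixes part of the rejection region for another, and the resulting adjustments alternate in sign with almost no damping.

This paper answers all three questions for levels $\alpha\le0.05$ in the Gaussian weak-instrument model. An exact function exists for every $k$, and the test is unique among those that satisfy a monotonicity condition. For $k=1$ the model allows heteroskedasticity, clustering and serial correlation. For $k\ge2$ it requires homoskedasticity.

The proof has two main parts. The first reduces the problem, for every $k$ and every $\rho\neq0$, to one functional equation for a tilted normal distribution. The second shows that the alternating adjustments never move more than half of the rejection probability to the lower side. That bound allows the solution to be continued forever.

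Section 2 describes the model and earlier work. Section 3 states the results, Section 4 derives them, and Section 5 concludes.

## 2 Inference for IV with $t$ and $F$: Model and Earlier Work

Let $\hat\delta,\hat\pi\in\mathbb R^k$ be the reduced-form and first-stage coefficients on orthonormalized instruments. I assume that

$$\begin{pmatrix}\hat\delta\\ \hat\pi\end{pmatrix}\sim N\left(\begin{pmatrix}\beta\pi\\ \pi\end{pmatrix},\ \Omega\otimes I_k\right),\tag{1}$$

where $\Omega$ is a known positive definite $2\times2$ matrix and $\pi$ is unrestricted. This is the limit model of Staiger and Stock (1997) under homoskedasticity. When $k=1$, every nonsingular covariance matrix has this form.

Write $\sigma^2(b)=\Omega_{11}-2b\Omega_{12}+b^2\Omega_{22}$ and $\hat\beta=\hat\pi'\hat\delta/\hat\pi'\hat\pi$. For the null hypothesis $\beta=\beta_0$, define

$$t^2=\frac{(\hat\beta-\beta_0)^2\,\hat\pi'\hat\pi}{\sigma^2(\hat\beta)},\qquad F=\frac{\hat\pi'\hat\pi}{k\,\Omega_{22}},\qquad \rho=\frac{\Omega_{12}-\beta_0\Omega_{22}}{\sigma(\beta_0)\sqrt{\Omega_{22}}}.$$

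The number $\rho\in(-1,1)$ is known once $\beta_0$ is specified. A critical value function $c$ is *exact* if $\Pr[t^2>c]=\alpha$ under the null for every $\pi$.

Stock and Yogo (2005) use $F$ to bound the size distortion of the $t$-test. Lee et al. (2020) seek an exact function of $F$ for $k=1$ in the limiting case $|\rho|=1$. The published version (2022) obtains it near its vertical asymptote from theorems on invariant curves (Baldomá, Fontich, de la Llave and Martín 2007; Fefferman 2021) and extends it numerically. Lee et al. (2023a) construct the $VtF$ function numerically for $k=1$ and general $\rho$, and Yap (2023) carries it to jackknife estimation with many instruments. To my knowledge, global existence has not been proved for $k=1$, and no exact function of $(F,\rho)$ has been given for 2SLS with a fixed $k\ge2$.

Exact tests of other kinds are well known. They include the test of Anderson and Rubin (1949) and the conditional Wald tests of Moreira (2003) and Lee et al. (2023b). A conditional critical value depends on a statistic that is sufficient for $\pi$, so it can be found one conditioning value at a time. That route is not available for a function of $F$.

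I use Moreira's conditioning argument and the algebraic identity for $t^2$ in Lee et al. (2020). I also condition on the direction of a Gaussian vector, a device from selective inference (Loftus and Taylor 2015; Yang, Barber, Jain and Lafferty 2016).

## 3 Exact $t$-based Inference: Theoretical Results and Implications

Throughout, $k\ge1$ and $0<\alpha\le0.05$ are fixed. Let $z=\Phi^{-1}(1-\alpha/2)$, and let $z_k^2$ be the $1-\alpha$ quantile of $\chi^2_k$.

### 3.1 Existence

**Result 1.** *In model (1), for every $k\ge1$ and $\alpha\in(0,0.05]$, there is a continuous function $\tilde c:[0,\infty]\to(0,\infty]$ with the following properties. It is infinite exactly on $[0,z_k^2]$, and $\tilde c(\infty)=z^2$. If $c$ is defined by*

$$\frac1{c(F,\rho)}=\frac1{\tilde c(kF/\rho^2)}+\frac{1-\rho^2}{kF},\tag{2}$$

*then under the null $\Pr[t^2>c(F,\rho)]=\alpha$ for every $\pi\in\mathbb R^k$ and every $\rho\in(-1,1)$.*

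One table for each $k$ and $\alpha$ therefore serves all values of $\rho$. For $k=1$, (2) expresses the $VtF$ function in terms of the function behind $tF$. The rescaling in (2) is elementary, and the substance of the result is that $\tilde c$ exists.

**Remark.** In the degenerate limit $|\rho|=1$, the test is $t^2>\tilde c(kF)$ and its rejection probability is at most $\alpha$. It equals $\alpha$ for every $\pi$ if $k\ge2$. It equals $\alpha$ for all but at most countably many $\pi$ if $k=1$.

**Remark.** The function $c$ is continuous, and $\Pr[t^2=c]=0$ when $|\rho|<1$. By the continuous mapping theorem, the rejection probability tends to $\alpha$ along weak-instrument sequences with limit (1) when $\Omega$ is estimated consistently.

### 3.2 Uniqueness

Fix $\rho\ne0$. Any critical value function of $F$ gives the same test as one of the form (2): take $1/\tilde c(kF/\rho^2)$ to be the positive part of $1/c-(1-\rho^2)/(kF)$. Call the function *regular* if

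$$a(x)=\frac{x^2}{x+\sqrt{\tilde c(x^2)}}\tag{3}$$

is nondecreasing in $x>0$. Section 4.1 shows that this means the upper part of each conditional rejection region is a half-line. Every $c$ for which $c/F$ is nonincreasing in $F$ is regular.

**Result 2.** *Under the assumptions of Result 1, fix $\rho$ with $0<|\rho|<1$. The function (2) is regular. Every regular function of $F$ that is exact at this $\rho$ gives the same test with probability one.*

The construction is a recursion in quantiles, displayed in (15) below. For $k=1$, $\alpha=0.05$ and moderate $F$, almost all of the conditional rejection probability lies in the upper tail. The recursion then gives approximately $\sqrt{\tilde c(F)}=(1/1.645-1/\sqrt F)^{-1}$. This is $3.43$ at $F=10$ and $1.96$ at $F=104.7$, which agrees with Lee et al. (2020).

### 3.3 Confidence sets

Let $C$ be the set of values $\beta_0$ that the test does not reject.

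**Result 3.** *Under the assumptions of Result 1:*

*(a) $C$ contains $\hat\beta$ and covers $\beta$ with probability exactly $1-\alpha$.*

*(b) $C$ is bounded if $kF>z_k^2$ and unbounded if $kF<z_k^2$.*

*(c) $c(F,\rho)\to z^2$ as $F\to\infty$, uniformly in $\rho$.*

*(d) If the mean of $\hat\delta$ in (1) is an arbitrary vector $\delta$ and $\pi\ne0$, then $C$ covers $\hat\pi'\delta/\hat\pi'\pi$ with probability exactly $1-\alpha$.*

By (b), $C$ is unbounded with probability $1-\alpha$ at $\pi=0$, the least that Dufour (1997) allows. Part (d) covers heterogeneous effects. Its target is the IV estimand that treats the fitted first stage as the instrument, so the target depends on the sample.

## 4 Derivations of Results and Discussion

Write $\nu=k-1$ and $\bar\Phi=1-\Phi$, and let $\phi$ be the standard normal density. The restriction $\alpha\le0.05$ gives $z^2\ge3.84$.

### 4.1 Reduction to one equation

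Let $f=\hat\pi/\sqrt{\Omega_{22}}$, with mean $f_0$, and let $S=(\hat\delta-\beta_0\hat\pi)/\sigma(\beta_0)$. Write $f=f_*\omega$, where $\omega$ is a unit vector in a fixed hemisphere, and put $s=\omega'S$. Then $f_*^2=kF$, and substitution gives

$$\frac1{t^2}=\frac1{s^2}-\frac{2\rho}{sf_*}+\frac1{f_*^2}=\left(\frac1s-\frac{\rho}{f_*}\right)^2+\frac{1-\rho^2}{kF}.\tag{4}$$

Under the null, $s$ given $f$ is $N(\rho(f_*-\omega'f_0),\,1-\rho^2)$. If $\rho=0$, the test (2) rejects when $s^2>z^2$, so it is exact. Assume from now on that $\rho\neq0$.

Let $Q=f_*-\rho s$. In polar coordinates, $(\omega,Q,s)$ has density proportional to

$$|Q+\rho s|^{\nu}\,\phi(s)\exp\left\{-\frac{(Q-\omega'f_0)^2}{2(1-\rho^2)}-\frac{|f_0|^2-(\omega'f_0)^2}{2}\right\}.\tag{5}$$

Put $p=|Q/\rho|$ and $y=\operatorname{sign}(Q/\rho)f_*/\rho$, so that $y^2=kF/\rho^2$. Given $(\omega,Q)$, the variable $y$ has the law $\mathbb P_p$ with density

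$$\frac{w(y)e^{py}}{M(p)},\qquad w(y)=|y|^\nu e^{-y^2/2},\qquad M(p)=\int w(y)e^{py}\,dy .$$

This law involves neither $\rho$ nor $f_0$.

By (2) and (4), the test rejects when $|1/p-1/y|>\sqrt{\tilde c(y^2)}/y^2$. With $a$ as in (3), define $\kappa(x)=2/x-1/a(x)$. The rejection region at $p$ is

$$R_p=\{y>0:a(y)>p\}\ \cup\ \{y<0:-\kappa(|y|)<1/p\}\ \cup\ H_p,\qquad H_p=\{y>0:\kappa(y)>1/p\}.\tag{6}$$

Since $\kappa(x)\le1/x$, the third part satisfies $H_p\subset(0,p)$. The test is exact if

$$\mathbb P_p(R_p)=\alpha\quad\text{for almost every }p>0.\tag{7}$$

The task is to find a nondecreasing $a$ that solves (7).

### 4.2 Tail bounds for $\mathbb P_p$

Let $G$ be the distribution function of $y$ given $y>0$ under $\mathbb P_p$. Its mode $m_p$ solves $m_p-\nu/m_p=p$. Write $g$ for its mean.

**Lemma 1.**

*(a) $\mathbb P_p(y<0)\le\bar\Phi(p)$.*

*(b) $1-G(x)\ge\bar\Phi(x-p-\nu/x)$ for $x\ge m_p$, and $G(x)\le\Phi(x-m_p)$ for $x\le m_p$.*

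*(c) $G^{-1}(\tau)+G^{-1}(1-\tau)$ is nonincreasing in $\tau\in(0,1/2]$. Hence $m_p\le G^{-1}(1/2)\le g$.*

*(d) For $p>0$ and $x\ge G^{-1}(1/2)$, $\mathbb P_p(y>x)\le\bar\Phi(x-p-\nu/p)$.*

*(e) If $x>0$ and $n=x-p-\nu/x\le0$, then $\mathbb P_p(y\le x)\ge(1-\nu/x^2)\Phi(n)$.*

*Proof.* (a) Given $|y|$, the probability that $y<0$ is $1/(1+e^{2p|y|})$. This is nonincreasing in $|y|$, and $|y|$ is stochastically increasing in $\nu$. At $\nu=0$ the bound is an equality.

(b) With $n=x-p-\nu/x$,

$$\frac{1-G(x)}{G(x)}=\frac{\int_0^\infty h_+(\tau)e^{-n\tau-\tau^2/2}\,d\tau}{\int_0^\infty h_-(\tau)e^{n\tau-\tau^2/2}\,d\tau},\qquad h_\pm(\tau)=\big[(1\pm\tau/x)e^{\mp\tau/x}\big]^\nu,\tag{8}$$

where $h_-(\tau)=0$ for $\tau\geq x$. We have $h_-\le h_+\le1$, and $h_+$ is nonincreasing. If $n\ge0$, the weight $e^{n\tau-\tau^2/2}$ is stochastically larger, after normalization, than $e^{-n\tau-\tau^2/2}$. So (8) is at least $\bar\Phi(n)/\Phi(n)$, which is the first claim.

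In particular $G(m_p)\le1/2$. The ratio $G'(y)/\phi(y-m_p)$ is nondecreasing for $y\le m_p$, hence so is $G(x)/\Phi(x-m_p)$. The second claim follows.

(c) This is a standard skewness argument (compare van Zwet 1979). Let $\xi<\xi'$ cut off equal tails, with midpoint $\bar\xi$. The function $\log[G'(\bar\xi+\tau)/G'(\bar\xi-\tau)]$ is convex in $\tau\ge0$ and vanishes at $0$. If it were positive at $\tau=\xi'-\bar\xi$, it would stay positive and the upper tail would be heavier. So $G'(\xi')\le G'(\xi)$, which gives the monotonicity. Averaging over $\tau$ shows that the median is at most $g$.

(d) For $\nu=0$ this is an equality. For $\nu\ge1$, integration by parts gives $g=p+\nu E_G[1/y]$. Here $E_G[1/y]$ is the reciprocal of the corresponding mean for $\nu-1$, which is at least $p$. So the median is at most $\mu=p+\nu/p$.

The ratio $G'(y)/\phi(y-\mu)$ decreases for $y\ge p$. Hence $(1-G(x))/\bar\Phi(x-\mu)$ decreases there, and it is at most one at the median. Finally, $\mathbb P_p(y>x)\le1-G(x)$.

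(e) For $\nu=0$ this is an equality. For $\nu\ge1$, (8) and $h_\pm\le1$ give $G(x)\ge\Phi(n)E[h_-(\tau)]$, where $\tau>0$ has density proportional to $e^{n\tau-\tau^2/2}$. Now use $h_-(\tau)\ge1-\nu\tau^2/x^2$ and $E\tau^2\le1$. ∎

Three consequences are used repeatedly. First, if $\mathbb P_p(y>x)\le\alpha$, then $1-G(x)\le2\alpha$. Since $\bar\Phi(z/2)\ge e^{3z^2/8}\bar\Phi(z)>2\alpha$,

$$\mathbb P_p(y>x)\le\alpha\quad\Longrightarrow\quad x>G^{-1}(1/2)\ \text{ and }\ x-p-\nu/x\ge z/2.\tag{9}$$

Second, part (b) at $p=0$ gives $\Pr[\chi^2_k>k]\ge\bar\Phi(1)>\alpha$. So $z_k>\sqrt k$, and clearly $z_k\ge z$.

Third, $Ey^2=k+pEy$ under both $\mathbb P_p$ and $G$. Both means are therefore at most $p+\sqrt k$.

### 4.3 The equation with two tails

For small $p$ the set $H_p$ is empty. I first solve (7) with $H_p$ left out.

**Lemma 2.** *There are nondecreasing 1-Lipschitz functions $U_0$ and $L$ on $[0,\infty)$, both equal to $z_k$ at $0$, with $U_0$ strictly increasing, such that*

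$$\mathbb P_p(y>U_0)+\mathbb P_p(y<-L)=\alpha,\qquad L(p)=U_0\!\left(\frac{pL(p)}{L(p)+2p}\right).\tag{10}$$

*Proof.* Let $U$ be nondecreasing and 1-Lipschitz with $U(0)=z_k$. The second equation in (10) has a unique solution $\Lambda[U](p)$, because $q=pL/(L+2p)$ has derivative at most $1/2$ in $L$. If $U$ is $C^1$, implicit differentiation gives $0\le\Lambda[U]'(p)\le U'(q)$.

Fix a delay $\eta>0$ and set $L(p)=\Lambda[U](\max\{p-\eta,0\})$. Define $U(p)$ by the first equation in (10), which is possible because $\mathbb P_p(y<-z_k)\le\alpha/2$. This determines $C^1$ functions on successive intervals of length $\eta$, as long as $0\le U'\le1$. I verify this by three estimates, on any initial interval where $L\le U$.

Put $W=w(U)e^{pU}$ and $r=w(L)e^{-pL}/W$. Holding the region $R=\{y>U\}\cup\{y<-L\}$ fixed, let

$$\Gamma(\theta)=\int(1_R-\alpha)\,w(y)e^{\theta y}\,dy .$$

Then $\Gamma(p)=0$, and differentiating the first equation in (10) gives

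$$W(U'+rL')=\Gamma'(p).\tag{11}$$

*Upper bound on $U'$.* Integration by parts gives

$$\Gamma'(p)=(1-r)W+\nu M(p)\,E_p\big[(1_R-\alpha)/y\big].$$

Given $|y|$, the mean of $1/y$ is $\tanh(p|y|)/|y|$, which is nonincreasing in $|y|$. The set $R$ consists of $\{|y|>U\}$ and some negative numbers. For $\nu\ge1$, Chebyshev's association inequality therefore gives

$$E_p[1_R/y]\le\mathbb P_p(|y|>U)\,E_p[1/y]\le\alpha E_p[1/y].$$

Hence $U'\le1-r$ for every $\nu$.

*Monotonicity of $r$.* By (9) and $U'\le1$,

$$W'/W=U-U'(U-p-\nu/U)\ge p+\nu/U .$$

Since $L'\ge0$ and $L\ge z_k>\sqrt\nu$, it follows that $(\log r)'\le-z_k$. Thus $r$ decreases from $r(0)=1$, and $L'(p)\le1-r(p)$.

*Lower bound on $U'$.* Integration by parts gives $M''-\theta M'-kM=0$ and

$$\Gamma''-\theta\Gamma'-k\Gamma=T(\theta):=Uw(U)e^{\theta U}+Lw(L)e^{-\theta L}.$$

Let $K(\theta)=e^{-\theta^2/2}M(\theta)$. The derivative of $e^{-\theta^2/2}(\Gamma'M-\Gamma M')$ is $KT$. The function $K$ is nondecreasing on $[0,\infty)$, and $K'/K=E_\theta y-\theta\le\sqrt k$. Integrating over $[0,p]$ gives

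$$\Gamma'(p)\ge\frac{K(0)}{K(p)}\left[\Gamma'(0)+\int_0^pT\right]=\frac{K(0)}{K(p)}\big[(1-r)W-I\big],\qquad I=\nu\int_L^U\frac{w(y)}y\,dy .$$

As functions of $p$,

$$I'\le(1-r)\,\nu w(U)/U,\qquad (W-w(L))'\ge W'\ge\nu w(U)/U .$$

Both $I$ and $W-w(L)$ vanish at $p=0$, and $r$ is decreasing. So $I\le(1-r)(W-w(L))$, and therefore $\Gamma'(p)\ge e^{-p\sqrt k}(1-r)w(L)$. By (11),

$$WU'\ge(1-r)\,w(L)\big(e^{-p\sqrt k}-e^{-pz_k}\big)>0\qquad(p>0).\tag{12}$$

On $(0,\eta]$ we have $L=z_k<U$, because $\mathbb P_p(|y|>z_k)>\alpha$. Afterwards (12) keeps $L<U$. So the estimates hold for all $p$.

Now let $\eta\to0$ along a subsequence, using the Arzelà–Ascoli theorem. The limit solves (10). It is strictly increasing, since $r\le e^{-z_kp}$ makes the bound (12) uniform in $\eta$ on compact subsets of $(0,\infty)$. ∎

### 4.4 Controlling the third region

The next lemma is the central estimate. It implies that $H_p$ stays inside the lower $\alpha/2$ tail.

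**Lemma 3.** *Let $U$ be strictly increasing and left-continuous on $[0,p_1]$, with $U(0)=z_k$. Let $a(x)=\inf\{p:U(p)\ge x\}$ for $x\le U(p_1)$. Suppose that, for all $p\in(0,p_1]$,*

$$U(p)\le p+\nu/p+z,\qquad \mathbb P_p(y>U(p))+\mathbb P_p(H_p)\le\alpha.\tag{13}$$

*Then every $x\le U(p_1)$ with $\kappa(x)>0$ satisfies $1/\kappa(x)\ge x+z-\nu/(x+z)$.*

*Proof.* Put $p=a(x)$, $u=x-p$ and $v=1/\kappa(x)-x$. Left-continuity gives $U(p)\le x$, so

$$\mathbb P_p(y>x)+\mathbb P_p(H_p)\le\alpha.\tag{14}$$

Also $0<u<p$ and $1/u=1/v+2/x$. Suppose, for a contradiction, that $v<v_0:=z-\nu/(x+z)$. Set

$$\gamma=z^2+\nu,\qquad\lambda=\nu/\gamma,\qquad A=x+(2+\lambda)z,\qquad\epsilon=2\gamma/A .$$

*Step 1: the upper tail is heavy.* We have $u<v_0-2v_0^2/(x+2z)$ and $v_0^2\ge z^2-2z\nu/(x+z)$. Hence

$$z-u+\frac\nu x>\frac{2\gamma-z\nu/(x+z)}{x+2z}\ge\epsilon,$$

where the last inequality uses $A\le2(x+z)$. By Lemma 1(b), $1-G(x)>\bar\Phi(z-\epsilon)$.

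*Step 2: $p$ is large.* By Lemma 1(a) and (b),

$$\alpha\ge\Phi(p)(1-G(x))\ge\Phi(u)\bar\Phi(u).$$

So $\Phi(p)\ge\Phi(u)>0.947$, and $\bar\Phi(z-\epsilon)<2.112\,\bar\Phi(z)$. Since $\bar\Phi(z)<\phi(z)/z$, this gives

$$\int_0^{z\epsilon}e^{\tau-\tau^2/(2z^2)}\,d\tau<1.112 .$$

The integral up to $0.8$ is at least $(e^{0.8}-1)e^{-1/12}>1.12$. Therefore $z\epsilon<0.8$, that is,

$$A>2.5\gamma z\ge(9.6+2.5\nu)z .$$

Since $u<z$, we have $p>A-(3+\lambda)z$. Using $\nu\ge3.84\lambda$,

$$p>(6.6+2\nu)z,\qquad p>2A/3,\qquad p-1.75z>A/2 .$$

*Step 3: $H_p$ contains a long interval.* Define $d$ by $1/d=1/\epsilon-0.9z$, and put $V=z+d$. Then $0<d<1/(0.35z)<0.75z$. Choose $b_1\in(0,V]$ with $b_1+\nu/(p-b_1)=V$, and let $x_1=p-b_1$. I claim that $[p/2,x_1]\subset H_p$.

A point $p-b$ lies in $H_p$ if $a(p-b)>a^*:=p(p-b)/(p+b)$. By the first inequality in (13), this holds if

$$\Theta(b):=p-b-a^*-\frac\nu{a^*}=b-\frac{2b^2}{p+b}-\frac{\nu(p+b)}{p(p-b)}>z .$$

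The function $\Theta$ is concave on $(0,p)$, so it suffices to check $b=p/2$ and $b=b_1$.

At the first point, $\Theta(p/2)=p/6-3\nu/p>z$ by Step 2.

For the second point, put $B=2\gamma/d=A-1.8\gamma z$ and $D=p-3z-d$. Then

$$D-B>(1.8\gamma-6.75-\lambda)z>5.25\lambda z\ge3\lambda V,\qquad p-2V>D>B .$$

Since $b_1\le V$ and $a^*\ge p-2V$ at $b=b_1$,

$$\Theta(b_1)-z\ge d-\frac{2V^2}{p+V}-\frac{2\nu}{p-2V}.$$

Multiplying the right side by $p+V$ gives

$$dD-2\gamma-\frac{6\nu V}{p-2V}\ \ge\ d\,(D-B-3\lambda V)>0 .$$

This proves the claim.

*Step 4: the probabilities exceed $\alpha$.* Combine (14), Steps 1 and 3, and Lemma 1(a), (b) and (e):

$$\alpha\ge\bar\Phi(z-\epsilon)+\bar\Phi(z+d)-\frac{\nu}{x_1^2}\bar\Phi(z)-3\bar\Phi(p/2).$$

Let $\epsilon_1=d/(1+zd)$. The sum $\bar\Phi(z-\epsilon_1)+\bar\Phi(z+d)$ equals $\alpha$ at $d=0$. It is nondecreasing in $d$, because

$$\log\frac{\phi(z-\epsilon_1)}{\phi(z+d)}\ge zd+\frac{zd}{1+zd}\ge2\log(1+zd).$$

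Moreover, $\epsilon-\epsilon_1=0.1z\epsilon^2/(1+0.1z\epsilon)>0.09z\epsilon^2$. With $J=z\gamma^2\phi(z)/A^2$, it follows that

$$\bar\Phi(z-\epsilon)+\bar\Phi(z+d)>\alpha+0.36J .$$

The two error terms are smaller than this surplus. Since $x_1>A/2$ and $\gamma^2\ge4\nu z^2$, the first is at most $J/z^4<0.07J$. Since $p/2>A/3>3.2z$, the second is at most

$$\frac{9\phi(A/3)}A\le\frac{86.4\,z\,e^{-4.62z^2}\phi(z)}{A^2}<0.01J .$$

Thus $\alpha>\alpha+0.28J$, a contradiction. ∎

### 4.5 The global construction: proof of Result 1

Keep the function $L$ from Lemma 2. I construct a strictly increasing, left-continuous $U$ on $[0,\infty)$ with

$$\mathbb P_p(y>U(p))=\alpha-\mathbb P_p(y<-L(p))-\mathbb P_p(H_p)\ \in\ [\alpha/2,\alpha],\tag{15}$$

where $H_p$ is computed from $a(x)=\inf\{p:U(p)\ge x\}$. By (9) and Lemma 1(d), equation (15) implies

$$p+z/2\le U(p)\le p+\nu/p+z.\tag{16}$$

On $[0,z_k]$ the set $H_p$ is empty, and we take $U=U_0$. Suppose that $U$ has been constructed on $[0,p_1]$. Since $H_p\subset(0,p)$, this already determines $H_p$ for $p\le p_1+z/2$. I extend $U$ to that range.

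*The right side of (15) lies in $[\alpha/2,\alpha]$.* If $H_p$ is empty, this follows from $\mathbb P_p(y<-L)\le\alpha/2$.

Otherwise, Lemma 3 gives $p>x+z-\nu/(x+z)$ for each $x\in H_p$. So $H_p\subset(z_k,m_p-z)$. Put $M_+=\int_0^\infty w$. Then

$$M(p)\,\mathbb P_p(y<-L)\le\alpha M_+,\qquad M(p)\,\mathbb P_p(0<y<z_k)\ge(1-\alpha)M_+ .\tag{17}$$

By Lemma 1(b),

$$\mathbb P_p(y<-L)+\mathbb P_p(H_p)\le G(m_p-z)\le\alpha/2 .$$

So (15) defines $U(p)$. The sets $H_p$ increase with $p$ and satisfy $H_p=\bigcup_{p'<p}H_{p'}$. Hence $U$ is left-continuous.

*$U$ is strictly increasing.* Let $p_*$ be the infimum of the values of $p$ with $H_p\neq\emptyset$. Up to $p_*$ we have $U=U_0$. Take $p\ge p_*$, so that $p\ge z_k$ and $g\ge m_p\ge z_k+z$. Let

$$R=\{y>U(p)\}\cup\{y<-L(p)\}\cup H_p .$$

Let $\xi$ and $\xi'$ be the $\alpha/2$ and $1-\alpha/2$ quantiles of $G$. Then $z_k\le\xi<g$ and $H_p\subset(z_k,\xi)$. Also $g\le U(p)\le\xi'$. The first of these two inequalities holds because a log-concave law puts mass at least $1/e$ above its mean (Grünbaum 1960). Therefore

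$$E_G[(y-g)1_R]\ge E_G\big[(y-g)(1_{y<\xi}+1_{y>\xi'})\big]+E_G\big[(g-y)1_{y<z_k}\big]\ge zG(z_k),$$

since the first term on the right is nonnegative by Lemma 1(c).

Now use $E_py\le g$ and (17):

$$M(p)\operatorname{Cov}_p(y,1_R)-w(L)e^{-pL}\ge z(1-\alpha)M_+-\int_L^\infty(g+x)e^{-px}w(x)\,dx-w(L)e^{-pL}.$$

For $x\ge L$ we have $(g+x)e^{-px}\le(p+2x)e^{-px}\le1$, so the integral is at most $\alpha M_+$. The $\chi_k$ density is bounded by one, so the last term is at most $e^{-z^2}M_+$. The right side is therefore positive.

Raise $p$ slightly to $p'$, keeping the upper boundary at $U(p)$. The probability of $R$ changes at rate $\operatorname{Cov}_p(y,1_R)$. Moving $L$ removes probability at rate at most $w(L)e^{-pL}/M(p)$, and the set $H_p$ can only grow. The total then exceeds $\alpha$, so $U(p')>U(p)$. A left-continuous function with this property at every point is strictly increasing.

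This completes the induction, and $U$ is defined on $[0,\infty)$.

*The regions agree with (6).* The function $a$ is continuous and nondecreasing. It vanishes exactly on $[0,z_k]$, and $a(x)<x$. Define

$$\tilde c(x^2)=\left(\frac{x\,(x-a(x))}{a(x)}\right)^2,$$

which inverts (3). The first set in (6) is then $\{y>U(p+)\}$.

For the second set, let $q^*\le z_k$ be the unique solution of $U_0(q)=2q$. On $(0,q^*)$ the function $1/q-2/U_0(q)$ decreases from $\infty$ to $0$. By (10), it equals $1/p$ where $U_0(q)=L(p)$. So the second set is $\{y<-L(p)\}$, provided that $U(q+)\le2q$ for all $q\ge q^*$.

For $q<p_*$ this holds because $U_0$ is 1-Lipschitz. For $q\ge p_*$, take any $x$ with $\kappa(x)>0$, and put $b=1/\kappa(x)$ and $u=x-a(x)$. Then $b=a(a+u)/(a-u)\ge4u$, and (9) gives $u\ge\nu/b+z/2$. Hence $\nu/b+z\le b/2$. Since $p_*$ is the infimum of such $b$, (16) gives $U(q+)\le2q$.

Thus $\mathbb P_p(R_p)=\alpha$ at every continuity point of $U$. At its jumps, of which there are at most countably many, $\mathbb P_p(R_p)\le\alpha$. This proves (7) and exactness.

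*The limit of $\tilde c$.* For large $x$, (16) gives $\kappa(x)>0$ and $u\le z+\nu/a(x)$. Lemma 3 gives $v\ge z-\nu/(x+z)$, where $1/u=1/v+2/x$. So $u=z+O(1/x)$, and $\sqrt{\tilde c(x^2)}=z+O(1/x)$. ∎

For the remark on $|\rho|=1$, note that in this case $p=|\omega'f_0|$, and $y$ given $\omega$ still has law $\mathbb P_p$. If $f_0=0$, then $t^2=\infty$ and the test rejects when $kF>z_k^2$, which has probability $\alpha$. If $f_0\ne0$, then $p$ has no atoms for $k\ge2$, while $p=|f_0|$ for $k=1$.

### 4.6 Proof of Result 2

The function constructed above is regular. Let $a_1$ correspond to any regular exact function, with rejection regions $R^1_p$ given by (6).

*Equation (7) is necessary.* Put $\psi(p)=\mathbb P_p(R^1_p)-\alpha$. By (5), exactness says that the average over $\omega$ of $N(\omega'f_0)$ vanishes for every $f_0$, where

$$N(\mu)=e^{\mu^2/2}\int\psi(|Q/\rho|)\left[\int|Q+\rho s|^\nu\phi(s)\,ds\right]\exp\left\{-\frac{(Q-\mu)^2}{2(1-\rho^2)}\right\}dQ .$$

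The function $N$ is even and entire, and the even moments of a coordinate of $\omega$ are positive. So all Taylor coefficients of $N$ vanish. Completeness of the normal location family gives $\psi=0$ almost everywhere.

Let $U_1(p)=\sup\{x:a_1(x)\le p\}$. This is finite. Indeed, if $a_1\le p_0$, then $R^1_p\subset(-\infty,2p_0]$ for $p>p_0$, and the probability of that set tends to zero as $p\to\infty$. Letting $p\downarrow0$ in (7) shows that $a_1$ vanishes below $z_k$ and is positive above it. Hence $U_1(0+)=z_k$, and the third part of $R^1_p$ is empty for $p\le z_k$.

*The solutions agree near zero.* The negative part of $R^1_p$ shrinks as $p$ grows, and it contains $\{y<-U_1(p)\}$. For $p<p'\le z_k$ at which (7) holds,

$$\mathbb P_{p'}\big(U_1(p)<y<U_1(p')\big)\le\int_p^{p'}\operatorname{Cov}_\theta(y,1_{R^1_p})\,d\theta\le\int_p^{p'}E_\theta\big[|y|\tanh(\theta|y|)\big]\,d\theta\le\int_p^{p'}\theta\,E_\theta y^2\,d\theta .$$

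So $U_1$ has Lipschitz constant $O(p)$ on $[0,p]$, and $U_1(p)=z_k+O(p^2)$. The same holds for $U$.

It follows that $1/q-2/U_1(q)$ is strictly decreasing near zero. For small $p$, the negative part of $R^1_p$ is therefore a half-line $\{y<-L_1(p)\}$, and $(U_1,L_1)$ solves (10).

Let $\Delta$ be the maximum of $|U-U_1|$ on a small interval $[0,\eta]$. The second equation in (10) gives $|L-L_1|(p)\le(1+O(p^2))\Delta$. The first equation and the mean value theorem give

$$|U-U_1|(p)\le\big(1-2z_kp+O(p^2)\big)\,|L-L_1|(p).$$

If $\Delta>0$, it is attained at some $p>0$, and there $\Delta\le(1-z_kp)\Delta$ when $\eta$ is small. So $\Delta=0$.

*The solutions agree everywhere.* Suppose that $U_1=U$ almost everywhere on $(0,p_1)$. Then $a_1=a$ below $U(p_1)$, and both are at least $p_1$ above it. Take $p$ slightly greater than $p_1$.

The third parts of the two regions coincide, since they lie in $(0,p)\subset(0,U(p_1))$.

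The negative parts also coincide, because both tests reject $y=-x$ for every $x>U(p_1)$. To see this for $a_1$, note that it is immediate if $a_1(x)>p$. Otherwise $x\le U_1(p_1+1)$, and then $1/a_1(x)-2/x\le1/p_1-2/x<1/p$. The argument for $a$ is the same.

Equation (7) now forces $U_1(p)=U(p)$ for almost all such $p$. So the interval of agreement has no finite endpoint, and $a_1=a$. ∎

### 4.7 Proof of Result 3

Part (a) follows from Result 1 and the fact that $t=0$ at $\beta_0=\hat\beta$. Part (c) follows from (2), since $kF/\rho^2\ge kF$ and $\tilde c(\infty)=z^2$.

For (b), let $|\beta_0|\to\infty$, so that $t^2\to\infty$ and $\rho^2\to1$. If $kF>z_k^2$, then $c(F,\rho)\le\sup_{x^2\ge kF}\tilde c(x^2)<\infty$, and all distant values are rejected. If $kF<z_k^2$, then eventually $c(F,\rho)=kF/(1-\rho^2)$. By (4), $t^2$ never exceeds this value, so no distant value is rejected.

For (d), condition on $\omega$ and take $\beta_0=\omega'\delta/\omega'\pi$. For this value, $\omega'(\delta-\beta_0\pi)=0$. The conditional law of $(f_*,s)$ is then the one in Section 4.1, under which the rejection probability is $\alpha$. ∎

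## 5 Conclusion and Extensions

At levels of 5 percent and below, the 2SLS $t$-ratio has an exact critical value that depends only on the first-stage $F$ and the correlation implied by the null. In model (1) this holds for any number of instruments, and within the regular class exactness determines the test. For one instrument, this supplies the existence theorem behind the $tF$ and $VtF$ constructions. For several instruments, it gives a new exact test.

Three questions remain open here. The first concerns levels above 5 percent, including 10 percent. The constants in Lemma 3 use $z^2\ge3.84$, and I do not claim that this bound is sharp. The second concerns over-identified models with non-homoskedastic errors, where the reduction in Section 4.1 does not apply. The third concerns length. Lee et al. (2023a) find that $VtF$ intervals are shorter than Anderson–Rubin intervals in all of their empirical specifications. The present results establish coverage and boundedness, but they do not rank the two procedures.
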